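\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,bm}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\ep}{\varepsilon}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{Multivariate Gaussian Network Structure Learning\\ with Fewer Observations than Attributes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Suppose that each of the $p$ nodes of a Gaussian network carries $K$ attributes, that the covariance matrix is well conditioned, and that the block of the precision matrix on every edge has squared Frobenius norm at least $\ep K$. We determine, up to constant factors, how many observations are needed to recover the graph. For every small fixed $\ep$ outside a sequence of critical values, the answer is
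$$K^{1-2/L}(\log p)^{1/L}+K^{-1}\log p,$$
where $L$ is an integer that jumps at the critical values. Thus the graph can be learned from far fewer observations than there are attributes at a single node, although no edge parameter can then be estimated consistently. We characterize $L$ by a matrix moment problem and locate its jumps by Chebyshev approximation. The rate is attained in polynomial time, without any incoherence condition or any sparsity within the blocks. The lower bound applies to all procedures.

\section{Introduction}
\label{sec:introduction}

The conditional independence graph of a Gaussian vector is the pattern of non-zero entries of its precision matrix $\Omega$. With one variable at each of $p$ nodes, it can be estimated by the nodewise regressions of Meinshausen \& B\"uhlmann \cite{MB}, by the penalized likelihood of Friedman et al.\ \cite{glasso}, or by the joint regressions \texttt{space} and \texttt{concord} of Peng et al.\ \cite{space} and Khare et al.\ \cite{concord}. For fixed degree and edge strength, the necessary and sufficient sample size is of order $\log p$; see Wang et al.\ \cite{WWR} and Misra et al.\ \cite{MVL}.

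Often a node is instead a vector of $K$ attributes, such as the output of one industry in many regions, and an edge is a non-zero $K\times K$ block $\Omega_{ij}$. Kolar et al.\ \cite{KLX} showed that a group-penalized likelihood recovers a graph of degree $d$ from $n\gtrsim d^2K^2\log(pK)$ observations under an irrepresentable condition, and left open whether this requirement can be improved. Du \& Ghosal \cite{DG}, whose paper is our starting point, proposed the regression method \texttt{mconcord}. Their theory requires $n\gg K^4q^2$ for a graph with $q$ edges. Tugnait \cite{Tugnait} studied non-convex penalties in the same model. All these methods find the graph by estimating the blocks of $\Omega$, and consistent estimation of even one block is impossible when $n=o(K)$. In that range the sample covariance matrix of every single node is singular, and regressing one node on any other gives a perfect fit.

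However, the graph asks for only one bit about each block, and every added attribute may bring evidence about that bit. We consider the case where it does, in the sense that $\lVert\Omega_{ij}\rVert_F^2\ge\ep K$ on each edge. Our only other assumption is that the eigenvalues of the covariance matrix lie in a fixed interval. We show that there are critical values $\ep_1\ge\ep_2\ge\cdots\to0$ such that, for small $\ep$ with $\ep_L<\ep<\ep_{L-1}$, the minimax sample size is of exact order
\begin{equation}
\label{rate}
\Psi_L(p,K)=K^{1-2/L}(\log p)^{1/L}+\frac{\log p}{K}.
\end{equation}
The exponent of $K$ is therefore a step function of the signal strength and stays below one. The number of nodes enters through an $L$th root of $\log p$, up to $p=e^{K^2}$.

The closest earlier results are those of Kong \& Valiant. In \cite{KV17} they estimated the $\ell$th spectral moment of one $K$-dimensional covariance matrix from $O(K^{1-2/\ell})$ observations by summing over increasing cycles of observations; see also Li et al.\ \cite{LNW}. In \cite{KV18} they gave upper and lower bounds of the form $K^{1-c/\log(1/\ep)}$ for estimating the explained variance in a regression. Our statistics are block versions of theirs, with a spectral clipping that gives Gaussian tails. Ramdas et al.\ \cite{Ramdas} obtained lower bounds for testing unconditional independence of two vectors. The exponents $1-2/L$ also appear in the phase transitions of a single Wishart matrix found by Ch\'etelat \& Wells \cite{CW}. None of these works treats graph selection. Our proofs borrow three further ideas. The duality between polynomial approximation and moment matching is that of Lepski et al.\ \cite{LNS}. The Hermite expansion of a spiked Wishart likelihood is used by Bandeira et al.\ \cite{BKW}. The Lipschitz property of a smoothed test on the probit scale is known from Bakry \& Ledoux \cite{BL} and from work on randomized smoothing \cite{CRK}.

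Section~\ref{sec:method} defines the critical values and the estimator. Section~\ref{sec:asymptotics} states the results and Section~\ref{sec:proofs} proves them. The appendices contain the proofs of the lemmas and the standard facts that we use.

\section{Method description}
\label{sec:method}

\subsection{Model and estimation procedure}

Let $Y=(Y_1^T,\ldots,Y_p^T)^T\sim\mathrm N(0,\Sigma)$, where $p\ge2$ and $Y_i\in\mathbb R^K$, and let $\Omega=\Sigma^{-1}$. The graph $G$ joins $i\ne j$ if $\Omega_{ij}\ne0$. We have $n$ independent copies of $Y$, and $\bm Y_i$ is the $n\times K$ data matrix of node $i$. The procedure uses bounds $0<a<b$ on the eigenvalues of $\Sigma$ and the signal level $\ep$. We write $\lVert\cdot\rVert$ for the operator norm. Lipschitz constants of functions of matrices refer to the Frobenius norm $\lVert\cdot\rVert_F$.

For a symmetric block matrix $\Sigma$, let $P_i$ be the coordinate projection on block $i$. The \emph{cycle trace} of a word $w=(i_1,\ldots,i_\ell)$, in which repetitions are allowed, is
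$$t_w(\Sigma)=\tr(P_{i_1}\Sigma P_{i_2}\Sigma\cdots P_{i_\ell}\Sigma)=\tr(\Sigma_{i_1i_2}\Sigma_{i_2i_3}\cdots\Sigma_{i_\ell i_1}).$$
For example, $t_{(i,j)}(\Sigma)=\lVert\Sigma_{ij}\rVert_F^2$. Longer words are harder to estimate, so we ask how long the words must be to reveal an edge.

A \emph{triple} is a symmetric matrix $\Sigma$ with spectrum in $[a,b]$, partitioned into three blocks of sizes $k,k,k'$, for some $k\ge1$ and $k'\ge0$. The blocks represent two nodes and the conditioning variables. Put $s(\Sigma)=\lVert(\Sigma^{-1})_{12}\rVert_F^2$, and call the triple \emph{null} if $s(\Sigma)=0$. Let $\mu_\ell(\Sigma)$ be the vector listing $k$, $k'$ and $t_w(\Sigma)$ for all words over $\{1,2,3\}$ of length at most $\ell$. Direct sums of triples are formed block by block, so that $s$ and $\mu_\ell$ are additive. The \emph{critical values} are
\begin{equation}
\label{critical}
\ep_\ell=\sup\big\{s(\Sigma')/k:\ \Sigma,\Sigma'\text{ are triples},\ \Sigma\text{ is null},\ \mu_\ell(\Sigma)=\mu_\ell(\Sigma')\big\},\qquad\ell\ge1.
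\end{equation}
They are non-increasing in $\ell$ and depend only on $a$ and $b$.

Fix $L\ge2$ with $\ep>\ep_L$. Lemma~\ref{separation} below provides a linear form $\phi$, depending only on $a,b,L$, such that
\begin{equation}
\label{phi}
\phi(\mu_L(\Sigma))\le0\ \text{ for null triples},\qquad
\phi(\mu_L(\Sigma))\ge s(\Sigma)-\ep_Lk\ \text{ for all triples}.
\end{equation}
We test for an edge by estimating this form.

Let $\up(A)$ be the strictly upper triangular part of $A$. Let $[A]_x$ be obtained from $A$ by lowering to $x$ all singular values that exceed $x$. For $L\le n\le K$, and with a large constant $B$ specified in Lemma~\ref{clipped}, put
$$\tilde{\bm Y}_i=[\bm Y_i]_{B\sqrt K},\qquad \tilde U_i=[\up(\tilde{\bm Y}_i\tilde{\bm Y}_i^T)]_{B\sqrt{nK}},$$
and define
\begin{equation}
\label{that}
\hat t_{(i)}=\frac1n\lVert\tilde{\bm Y}_i\rVert_F^2,\qquad
\hat t_{(i_1,\ldots,i_\ell)}=\binom n\ell^{-1}\tr\big(\tilde U_{i_1}\cdots\tilde U_{i_{\ell-1}}\tilde U_{i_\ell}^T\big),\quad 2\le\ell\le L.
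\end{equation}
For $n>K$, let $\hat t_w$ be the average of \eqref{that} over $\lfloor n/K\rfloor$ disjoint batches of $K$ observations.

\subsection{Algorithm}

\textit{Initialization:} Set $d=\lceil1/(a^2\ep)\rceil$ and $\gamma=a^4\ep/(4d^2)$.
\begin{description}
\item \textit{Step 1:} Form the graph $H$ that joins $u\ne v$ when $\hat t_{(u,v)}\ge2\gamma K$. Let $S_i$ be the set of nodes within distance $d$ of $i$ in $H$.
\item \textit{Step 2:} For $j\in S_i$ with $j>i$, let $\Sigma^{ij}$ be the matrix $\Sigma_{S_iS_i}$, viewed as a triple with blocks $i$, $j$ and $S_i\setminus\{i,j\}$. Each of its cycle traces is a sum of cycle traces of $\Sigma$. Estimate these by $\hat t_w$ to obtain an estimate $\hat\mu^{ij}$ of $\mu_L(\Sigma^{ij})$.
\item \textit{Step 3:} Let $\hat G$ consist of the pairs from Step 2 for which $\phi(\hat\mu^{ij})>(\ep-\ep_L)K/2$.
\end{description}

For fixed $a,b,L,\ep$, the running time is polynomial in $n,p,K$. The form $\phi$ is a finite list of constants whose existence we prove by duality. An explicit substitute is given at the end of the next section.

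\section{Large Sample Properties}
\label{sec:asymptotics}

We work under the following conditions.
\begin{itemize}
\item[(C1)] All eigenvalues of $\Sigma$ lie in $[a,b]$.
\item[(C2)] For $i\ne j$, either $\Omega_{ij}=0$ or $\lVert\Omega_{ij}\rVert_F^2\ge\ep K$.
\end{itemize}
Up to factors depending on $a$ and $b$, Condition C2 says that the $K$ squared partial canonical correlations across an edge have average at least $\ep$. No separate sparsity assumption is needed. Indeed $\sum_j\lVert\Omega_{ij}\rVert_F^2\le K/a^2$, so every degree is at most $d$.

Let $n^*(p,K,\ep)$ be the least $n$ for which some estimator equals $G$ with probability at least $3/4$ under every $\Sigma$ satisfying (C1) and (C2). Unless stated otherwise, $c,C,K_0$ denote positive constants that depend only on $a,b,L,\ep$ and may change from line to line. Put
$$\mathcal I=K^2\min\{(n/K)^L,\,n/K\},\qquad \rho=\frac{\sqrt b-\sqrt a}{\sqrt b+\sqrt a},\qquad \delta_r=\frac{b-a}{2ab}\rho^r.$$
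The number $\delta_r$ is the error of the best uniform approximation $q_r$ of $1/x$ on $[a,b]$ by polynomials of degree at most $r$; see (B4) in Appendix~B. It locates the critical values.

\begin{proposition}
\label{thresholds}
We have $\ep_1=\delta_0^2$, and for $r\ge1$,
$$\frac{4\delta_r^2}{(1+\rho)^2}\le\ep_{2r}\le4\delta_r^2,\qquad \delta_r^2\le\ep_{2r+1}\le(1+4\rho^2)\delta_r^2.$$
In particular $0<\ep_\ell\to0$, and the sequence is strictly decreasing if $b/a\le5$.
\end{proposition}

The argument has two halves. The first shows that cycle traces of length at most $L$ can be estimated with error exponent $\mathcal I$.

\begin{theorem}
\label{estimation}
Let $L\ge2$ and $\eta>0$, and assume (C1). There are constants $c,C,K_0$, depending only on $b,L,\eta$, such that if $K\ge K_0$ and $\mathcal I\ge C$, then every word $w$ of length at most $L$ satisfies
$$\Prob\big(|\hat t_w-t_w(\Sigma)|>\eta K\big)\le2e^{-c\mathcal I}.$$
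\end{theorem}

The second shows that this exponent cannot be improved when all shorter traces agree. Call a function of three data blocks $(\bm Y_1,\bm Y_2,\bm Y_3)$ \emph{invariant} if it is unchanged when each block is multiplied on the right by its own orthogonal matrix.

\begin{theorem}
\label{testing}
Let $L\ge2$, and let $\Sigma,\Sigma'$ be triples with $\mu_{L-1}(\Sigma)=\mu_{L-1}(\Sigma')$. Let $\Xi$ be the direct sum of $m$ copies of $\Sigma$, a matrix $bI$ with $h$ coordinates in each of the three blocks, and a matrix $\Gamma$ with spectrum in $[a,b]$ placed in the third block. Define $\Xi'$ in the same way from $\Sigma'$. There are constants $c,C$, depending only on $a,b,L,k,k'$, with the following property. If $n\le ch$ and $R=Cm(n/h)^{L/2}$, then every invariant test $\psi\in[0,1]$ based on $n$ observations satisfies
\begin{enumerate}
\item[(i)] $|\E_\Xi\psi-\E_{\Xi'}\psi|\le R$;
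\item[(ii)] $\E_\Xi\psi\ge ce^{-2R^2}$ whenever $\E_{\Xi'}\psi\ge1/2$.
\end{enumerate}
\end{theorem}

Together they give the main result. Let $L_0$ be the least integer, not below $3$, such that all $L\ge L_0$ satisfy
\begin{equation}
\label{L0}
10\,\frac ba\sqrt{8(L+1)}\sum_{j\ge\lfloor(L-1)/2\rfloor}(j+1)^2\rho^j\le1.
\end{equation}
It is finite, depends only on $b/a$, and equals $3$ when $b/a$ is close enough to one.

\begin{theorem}
\label{main}
Let $L\ge2$, $\ep>\ep_L$ and $K\ge K_0$, and let $\Psi_L$ be as in \eqref{rate}.
\begin{enumerate}
\item[(i)] (selection consistency) If (C1) and (C2) hold and $n\ge C\Psi_L(p,K)$, then
$\Prob(\hat G\ne G)\le e^{-c\mathcal I}\le p^{-2}$.
\item[(ii)] (optimality) Suppose also that $\ep<\ep_{L-1}$, that $L=2$ or $L\ge L_0$, and that $p\ge8L+10$. Then
$$c\,\Psi_L(p,K)\le n^*(p,K,\ep)\le C\,\Psi_L(p,K).$$
\end{enumerate}
\end{theorem}

By Proposition~\ref{thresholds}, part (ii) covers every $\ep<\ep_{L_0-1}$ that is not a critical value, and
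$$L=\frac{\log(1/\ep)}{\log(1/\rho)}+O(1)\qquad\text{as }\ep\to0.$$
When $b/a$ is close to one, it covers every non-critical $\ep$ below the largest possible strength $\delta_0^2$. For fixed large $p$, the sample size then passes through the orders $1,K^{1/3},K^{1/2},K^{3/5},\ldots$ as the edges weaken. We do not claim a matching lower bound at the critical values themselves or for $3\le L<L_0$.

The blocks themselves are not estimable when $n=o(K)$. To see this, take two nodes with $\Omega_{11}=\Omega_{22}=\frac12(a^{-1}+b^{-1})I$ and $\Omega_{12}=\delta_0O$, with $O$ orthogonal. There are $e^{cK^2}$ choices of $O$ at mutual Frobenius distances at least $c\sqrt K$, and the Kullback--Leibler divergences are $O(nK)$. Fano's inequality keeps the relative error of any estimator of $\Omega_{12}$ away from zero.

If $\ep>4\delta_r^2$, the algorithm can be made explicit with $L=2r$. Use the form $\lVert q_r(\Sigma)_{12}\rVert_F^2$ in place of $\phi$, with cutoff $\ep K/4$. This form is at most $\delta_r^2K<\ep K/4$ on a non-edge and at least $(\sqrt\ep-\delta_r)^2K>\ep K/4$ on an edge, so the proof of (i) applies without change.

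\section{Proof of the theorems}
\label{sec:proofs}

We begin with an observation. Since $P_1+P_2+P_3=I$, the cycle traces of a triple of length at most $\ell$ span the same linear space of functions as
\begin{equation}
\label{basis}
\tr\Sigma^j\quad(1\le j\le\ell)\qquad\text{and}\qquad\tr(P_{i_1}\Sigma^{j_1}\cdots P_{i_u}\Sigma^{j_u}),
\end{equation}
where $u\ge1$, $i_1,\ldots,i_u\in\{1,2\}$, and the exponents are positive with sum at most $\ell$.

We use four lemmas, which are proved in Appendix~A.

\begin{lemma}
\label{separation}
For every $L$ there is a linear form $\phi$ satisfying \eqref{phi}.
\end{lemma}

\begin{lemma}
\label{clipped}
There are constants $B,C$, depending only on $b$ and $L$, with the following property. If (C1) holds, $L\le n\le K$ and $w$ has length $\ell\le L$, then both $|\E\hat t_w-t_w(\Sigma)|$ and the Lipschitz constant of $\hat t_w$ as a function of the data are at most $C(K/n)^{\ell/2}$.
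\end{lemma}

\begin{lemma}
\label{replacement}
Let $0<\vartheta<1$. Let $A,A'$ be symmetric $\kappa\times\kappa$ matrices with the same partition into three blocks and the same cycle traces of length less than $L$, and suppose that $\lVert A-I\rVert,\lVert A'-I\rVert\le\vartheta$. Form $A\oplus I$ and $A'\oplus I$ by adding $h$ coordinates to each block. There are $c,C$, depending only on $\kappa,\vartheta,L$, such that for $n\le ch$ every invariant $1$-Lipschitz function $F$ of $n$ observations satisfies
$$|\E_{A\oplus I}F-\E_{A'\oplus I}F|\le C(n/h)^{L/2}.$$
\end{lemma}

\begin{lemma}
\label{pair}
Let $L\ge L_0$, $\ep<\ep_{L-1}$ and $J=8(L+1)$. There are a null triple $\Sigma$ and a triple $\Sigma'$ with $\mu_{L-1}(\Sigma)=\mu_{L-1}(\Sigma')$ such that
\begin{enumerate}
\item[(i)] $s(\Sigma')>\ep k$ and $k'\le(4L+2)k$;
\item[(ii)] for $i=1,2$, both $\lVert(\Sigma^{-1})_{i3}\rVert_F^2$ and $\lVert(\Sigma'^{-1})_{i3}\rVert_F^2$ are at least $4Js(\Sigma')$.
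\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{estimation}]
The hypotheses ensure that $\min(n,K)\ge L$. If $n\le K$, Lemma~\ref{clipped} bounds the bias and the Lipschitz constant by $C(K/n)^{L/2}=CK/\sqrt{\mathcal I}$. If $n>K$, the bias is at most $C$. The batches use disjoint rows, so the Lipschitz constant of their average is at most $C\lfloor n/K\rfloor^{-1/2}$, which is again at most $CK/\sqrt{\mathcal I}$. In both cases the bias is below $\eta K/2$ once $K$ and $\mathcal I$ are large, and (B1) gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{testing}]
Put $\tau^2=a/2$. Write the two samples as $\bm X+\tau\bm Z$ and $\bm X'+\tau\bm Z$, where the rows of $\bm X$ and $\bm X'$ have covariances $\Xi-\tau^2I$ and $\Xi'-\tau^2I$, and $\bm Z$ is an independent standard Gaussian matrix. We claim that every invariant $1$-Lipschitz function $F$ satisfies
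\begin{equation}
\label{lindeberg}
|\E F(\bm X)-\E F(\bm X')|\le Cm(n/h)^{L/2}.
\end{equation}
Let $A=(\Sigma-\tau^2I)/(b-\tau^2)$, and define $A'$ likewise. Their spectra lie in $[a/(2b-a),1]$. Their cycle traces of length less than $L$ are linear functions of $\mu_{L-1}$, and so they agree. Replace the $m$ copies of $\Sigma$ by $\Sigma'$ one at a time. At each step, condition on all columns except those of the current copy and the $3h$ columns belonging to $bI$. The remaining columns are independent of the conditioned ones, and $F$ is an invariant $1$-Lipschitz function of them. After rescaling by $(b-\tau^2)^{1/2}$, Lemma~\ref{replacement} bounds the change in expectation by $C(n/h)^{L/2}$. Summing gives \eqref{lindeberg}.

The theorem is trivial if $\psi$ is almost everywhere constant. Otherwise $g(x)=\E\psi(x+\tau\bm Z)$ is invariant and takes values in $(0,1)$. Let $\Phi$ be the standard normal distribution function. The Neyman--Pearson lemma for a Gaussian shift gives
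$$g(x')\le\Phi\big(\Phi^{-1}(g(x))+\lVert x-x'\rVert_F/\tau\big).$$
Hence $F=\Phi^{-1}\circ g$ is $\tau^{-1}$-Lipschitz, and so is $g$. Applying \eqref{lindeberg} to $g$ proves (i).

For (ii), let $\bar F=\E F(\bm X)$ and $\bar F'=\E F(\bm X')$. By \eqref{lindeberg}, $|\bar F-\bar F'|\le R$. By (B1), both variances are at most $v^2=2b/a$. Chebyshev's inequality gives
$$\E_\Xi\psi=\E\Phi(F(\bm X))\ge\tfrac34\Phi(\bar F-2v),\qquad \E_{\Xi'}\psi\le\tfrac14+\Phi(\bar F'+2v).$$
If $\E_{\Xi'}\psi\ge1/2$, the second inequality forces $\bar F'\ge-2v-1$. The first then yields $\E_\Xi\psi\ge\frac34\Phi(-R-4v-1)\ge ce^{-2R^2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(i)]
Let $\eta\le\gamma$ be a constant to be chosen. Taking $C$ large makes $\mathcal I/\log p$ as large as we wish. There are at most $Lp^L$ words of length at most $L$. By Theorem~\ref{estimation}, all of them satisfy $|\hat t_w-t_w(\Sigma)|\le\eta K$, except on an event of probability at most $e^{-c\mathcal I}\le p^{-2}$. We argue outside this event.

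Pairs joined in $H$ have $\lVert\Sigma_{uv}\rVert_F^2\ge\gamma K$, and other pairs have $\lVert\Sigma_{uv}\rVert_F^2<3\gamma K$. Since $\sum_v\lVert\Sigma_{uv}\rVert_F^2\le b^2K$, the degrees of $H$ are at most $b^2/\gamma$. Thus $|S_i|\le s_0=(1+b^2/\gamma)^d$.

Let $W$ consist of $i$ and its neighbors in $G$. For any $S\supset W$ we have $\Omega_{iS}\Sigma_{SS}=(\Omega\Sigma)_{iS}$, and therefore
\begin{equation}
\label{markov}
(\Sigma_{SS}^{-1})_{ij}=\Omega_{ij},\qquad j\in S.
\end{equation}
We show that $W$ is connected in $H$. If it is not, split it into non-empty sets $W_1\ni i$ and $W_2$ with no edge of $H$ between them. Block inversion gives
$$(\Sigma_{WW}^{-1})_{W_1W_2}=-\Sigma_{W_1W_1}^{-1}\Sigma_{W_1W_2}(\Sigma_{WW}^{-1})_{W_2W_2}.$$
The squared Frobenius norm of this matrix is at most $3a^{-4}d^2\gamma K<\ep K$. By \eqref{markov} it contains $\Omega_{ij}$ for a neighbor $j$ of $i$, contradicting (C2). Since $|W|\le d+1$, it follows that $W\subset S_i$.

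Thus every edge is examined in Step 2, and $s(\Sigma^{ij})=\lVert\Omega_{ij}\rVert_F^2$ for every examined pair. By \eqref{phi}, $\phi(\mu_L(\Sigma^{ij}))$ is at most $0$ for a non-edge and at least $(\ep-\ep_L)K$ for an edge. Each coordinate of $\hat\mu^{ij}$ has error at most $s_0^L\eta K$. Choose $\eta$ so that $\lVert\phi\rVert_1s_0^L\eta<(\ep-\ep_L)/2$. Then $\hat G=G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(ii)]
The upper bound follows from (i). We prove the lower bound in three steps.

\emph{Step 1: two models for a group of nodes.} Suppose first that $L\ge L_0$, and take $J,\Sigma,\Sigma'$ from Lemma~\ref{pair}. Fix $\theta>0$ with $(1-\theta)s(\Sigma')>\ep k$, and put
$$m=\lfloor(1-\theta)K/k\rfloor,\qquad h=K-mk\ge\theta K.$$
For large $K$ we have $ms(\Sigma')\ge\ep K$. Let $\Gamma$ be diagonal of size $JK-mk'-h\ge JK/2$, with $JK/4$ entries equal to $a$ and the others equal to $b$. The matrices $\Xi,\Xi'$ of Theorem~\ref{testing} then have blocks of sizes $K,K,JK$. Conjugate them by a block diagonal matrix with three independent Haar orthogonal blocks, and divide the third block into $J$ nodes. This gives two random models on $J+2$ nodes, both satisfying (C1). The pair $\{1,2\}$ is a non-edge in the first model and an edge of strength at least $\ep K$ in the second.

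We verify (C2) for the other pairs. Let $X$ be the Frobenius norm of the precision block of such a pair, in either model. If the pair contains node 1 or node 2, symmetry among the $J$ nodes and Lemma~\ref{pair}(ii) give $\E X^2\ge4ms(\Sigma')\ge4\ep K$.

Otherwise, let $M$ be the traceless part of the third diagonal block of the precision matrix, and let $N=JK$. The entries of $\Gamma^{-1}$ show that $\lVert M\rVert_F^2\ge N\delta_0^2/2$. For a uniformly distributed orthonormal pair $u,v\in\mathbb R^N$,
$$\E(u^TMv)^2=\frac{\E\lVert Mu\rVert^2-\E(u^TMu)^2}{N-1}=\frac{\lVert M\rVert_F^2}{(N-1)(N+2)}.$$
Hence $\E X^2\ge K\delta_0^2/(4J)$. With $r=\lfloor(L-1)/2\rfloor$, Proposition~\ref{thresholds} and \eqref{L0} give $\ep\le4\delta_0^2\rho^{2r}\le\delta_0^2/(16J)$. So $\E X^2\ge4\ep K$ in this case too.

The variable $X$ is a $(2/a)$-Lipschitz function of the third orthogonal matrix. It is unchanged when a row of that matrix changes sign, so it has the same law under the orthogonal and the special orthogonal group. By (B3), its variance is at most $C/K$ and $\Prob(X^2<\ep K)\le2e^{-c_1K^2}$ for large $K$, with a constant $c_1>0$.

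If $L=2$, take instead $k=1$, $k'=0$ and
$$\Sigma=\frac{a+b}2I_2,\qquad\Sigma'=\frac12\begin{pmatrix}a+b&b-a\\b-a&a+b\end{pmatrix}.$$
Then $\mu_1(\Sigma)=\mu_1(\Sigma')$ and $s(\Sigma')=\delta_0^2>\ep$. Use the same construction with $J=1$ and $\Gamma=bI$. The third node is isolated, (C2) always holds, and we may set $c_1=1$.

\emph{Step 2: many groups.} Take $Q=\min\{\lfloor p/(J+2)\rfloor,\lfloor e^{c_1K^2/2}\rfloor\}$ independent groups of $J+2$ nodes, with independent rotations. Let all other nodes be isolated, with covariance $aI$. Under the prior $\pi_0$, every group uses $\Xi$. Under $\pi_t$, $1\le t\le Q$, group $t$ uses $\Xi'$ instead. For large $K$, each prior satisfies (C2) with probability at least $11/12$.

Suppose that an estimator has error probability at most $1/4$ under (C1) and (C2). Its error probability under each prior is then at most $1/3$. Let $\psi_t$ indicate that it selects the pair $\{1,2\}$ in group $t$ and in no other group. Then $\E_{\pi_t}\psi_t\ge2/3$. These events are disjoint and are all errors under $\pi_0$, so $\E_{\pi_0}\psi_t\le1/(3Q)$ for some $t$. Average $\psi_t$ over the data outside group $t$ and over the rotation of group $t$. The result is an invariant test $\psi$ with
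$$\E_\Xi\psi\le1/(3Q),\qquad\E_{\Xi'}\psi\ge2/3.$$
If $n\le ch$, Theorem~\ref{testing} gives $R\ge1/3$ and $e^{-2R^2}\le C/Q$. Together these imply
$$CK^2(n/K)^L\ge R^2\ge c(1+\log Q)\ge c\min(\log p,K^2).$$
If $n>ch$, then $n\ge cK$. In either case $n\ge cK\min\{1,(K^{-2}\log p)^{1/L}\}$, which proves the lower bound when $\log p\le K^2$.

\emph{Step 3: $\log p>K^2$.} Now $\Psi_L\le2K^{-1}\log p$. Consider the $\binom p2$ models with $\Omega_{ii}=\frac12(a^{-1}+b^{-1})I$ for all $i$ and a single edge, whose block is $\delta_0I$. They satisfy (C1) and (C2) and have distinct graphs. Their pairwise Kullback--Leibler divergences for $n$ observations are at most $CnK$. Fano's inequality gives $CnK+\log2\ge\frac34\log\binom p2$, and so $n\ge cK^{-1}\log p$.
\end{proof}

It remains to locate the critical values.

\begin{proof}[Proof of Proposition~\ref{thresholds}]
Every triple satisfies $\lVert(\Sigma^{-1}-q_r(\Sigma))_{12}\rVert_F\le\delta_r\sqrt k$. Taking $r=0$ gives $\ep_1\le\delta_0^2$. Let $\Sigma,\Sigma'$ be as in \eqref{critical}, and write $Q_r=q_r(\Sigma)_{12}$, $Q_r'=q_r(\Sigma')_{12}$ and $X=(\Sigma'^{-1})_{12}$. The Frobenius inner product $\langle Q_r,Q_j\rangle=\tr(P_1q_r(\Sigma)P_2q_j(\Sigma))$ is a linear function of $\mu_{r+j}(\Sigma)$.

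If $\ell\ge2r$, then $x=\lVert Q_r'\rVert_F=\lVert Q_r\rVert_F\le\delta_r\sqrt k$, so that $\lVert X\rVert_F\le2\delta_r\sqrt k$. If $\ell=2r+1$, then also
$$\langle X,Q_r'\rangle=\langle X-Q_{r+1}',Q_r'\rangle+\langle Q_{r+1},Q_r\rangle\le2\delta_{r+1}\sqrt k\,x.$$
Consequently
$$\lVert X\rVert_F^2=\lVert X-Q_r'\rVert_F^2+2\langle X,Q_r'\rangle-x^2\le k\delta_r^2+4\delta_{r+1}\sqrt k\,x-x^2\le k(\delta_r^2+4\delta_{r+1}^2).$$
This proves the upper bounds.

For the lower bounds, take the points $x_u$, weights $w_u$ and signs $\sigma_u$ of (B4) for degree $r\ge0$. Put $D_r=\operatorname{diag}(x_u)$, $v_r=(\sqrt{w_u})$ and $\tilde v_r=(\sigma_u\sqrt{w_u})$. Then
$$v_r^TD_r^j\tilde v_r=0\quad(0\le j\le r),\qquad v_r^TD_r^{-1}\tilde v_r=\delta_r,\qquad v_r^TD_r^jv_r=\tilde v_r^TD_r^j\tilde v_r\quad(j\ge0).$$
A diagonal matrix $D$ with entries in $[a,b]$ and two orthonormal vectors $e_1,e_2$ define a triple with $k=1$, on completing $e_1,e_2$ to an orthonormal basis. For this triple, a trace of the second kind in \eqref{basis} is a product of numbers $e_i^TD^je_{i'}$. An even number of its factors are \emph{mixed}, meaning that $i\ne i'$. We compare two choices of $e_2$ with the same $D$, the same $e_1$ and the same unmixed factors.

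First take $D=D_r\oplus D_r$ and $e_1=(v_r,0)$, with $e_2=(0,\tilde v_r)$ or $e_2=(\tilde v_r,0)$. For both choices the mixed factors vanish when $j\le r$, so the vectors $\mu_{2r+1}$ agree. The two values of $e_1^TD^{-1}e_2$ are $0$ and $\delta_r$. Hence $\ep_{2r+1}\ge\delta_r^2$ for all $r\ge0$.

Next let $r\ge1$ and $\alpha=\rho/(1+\rho)$, and take $D=D_{r-1}\oplus D_r$ with
$$e_1=(\sqrt\alpha\,v_{r-1},\sqrt{1-\alpha}\,v_r),\qquad e_2=(\sqrt\alpha\,\tilde v_{r-1},\mp\sqrt{1-\alpha}\,\tilde v_r).$$
The mixed factors vanish for $j<r$ and agree for $j=r$, so the vectors $\mu_{2r}$ agree. The two values of $e_1^TD^{-1}e_2$ are $\alpha\delta_{r-1}\mp(1-\alpha)\delta_r$, namely $0$ and $2\delta_r/(1+\rho)$. This gives the lower bound for $\ep_{2r}$.

Finally, $b/a\le5$ implies $\rho<0.4$. Then $4\rho^2<1$ and $(1+4\rho^2)(1+\rho)^2<4$, so the bounds for consecutive critical values do not overlap.
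\end{proof}

\appendix

\section*{Appendix A. Proof of the lemmas}

\begin{proof}[Proof of Lemma~\ref{separation}]
Write $\mu=\mu_L$, and let $V$ be the linear span of the vectors $\mu(\Sigma)$ over all triples. We first show that the null triples already span $V$. Let a linear form $\chi$ vanish on $\mu(\Sigma)$ for all null triples. A triple is null exactly when
\begin{equation}
\label{null}
\Sigma_{12}=\Sigma_{13}\Sigma_{33}^{-1}\Sigma_{32}.
\end{equation}
Fix the block sizes and substitute \eqref{null} into $\chi(\mu(\Sigma))$. We obtain a rational function of the other blocks. It vanishes near $\frac12(a+b)I$, and hence identically. So $\chi\circ\mu$ vanishes at every symmetric matrix with invertible third diagonal block that satisfies \eqref{null}, whatever its spectrum.

Now take any triple $\Sigma$, and put $X=\Sigma_{12}-\Sigma_{13}\Sigma_{33}^{-1}\Sigma_{32}$. Append $k$ coordinates to the third block. Give them the diagonal block $t^2I$ and the cross blocks $tX$, $tI$ and $0$ with the old blocks 1, 2 and 3. The enlarged matrix satisfies \eqref{null} for $t\ne0$. Letting $t\to0$ gives $\chi(\mu(\Sigma))+k\chi_0=0$, where $\chi_0$ is the coefficient of $k'$ in $\chi$. Appending one more uncoupled coordinate with variance $t^2$ gives $\chi(\mu(\Sigma))+(k+1)\chi_0=0$. Therefore $\chi(\mu(\Sigma))=0$, as required.

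Triples with rational entries are dense among the triples of given sizes. The same holds for null triples, because their inverses form a convex set with non-empty interior in the coordinate subspace $\Omega_{12}=0$. So rational null triples span $V$, and every $v\in V$ has a finite representation
$$v=\sum_ux_u\mu(\Sigma_u')-\sum_uy_u\mu(\Sigma_u),\qquad x_u,y_u\ge0,$$
with rational triples $\Sigma_u'$ and rational null triples $\Sigma_u$. Let $f(v)$ be the supremum of $\sum_ux_u\{s(\Sigma_u')-\ep_Lk_u\}$ over these representations, where $k_u$ is the size of the first block of $\Sigma_u'$. Then $f>-\infty$, and $f$ is superadditive and positively homogeneous.

We claim that $f(0)=0$. In a representation of $0$, the positive coefficients solve a homogeneous linear system with rational entries. They are therefore limits of positive rational solutions. For a rational solution, clearing denominators and taking direct sums produces a pair admissible in \eqref{critical}, so the sum defining $f$ is at most $0$. The empty representation gives $0$, and the claim follows.

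Hence $f(v)\le-f(-v)<\infty$. The Hahn--Banach theorem, applied to the sublinear function $-f$, gives a linear form $\phi\ge f$ on $V$. Extend it linearly to the whole space. Evaluating at $\mu(\Sigma)$, and at $-\mu(\Sigma)$ for null $\Sigma$, gives \eqref{phi} for rational triples. Continuity gives it for all triples.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{clipped}]
Let $T$ be the statistic \eqref{that} computed without clipping, from $\bm Y_i$ and $U_i=\up(\bm Y_i\bm Y_i^T)$. Write $y_1,\ldots,y_n\in\mathbb R^{pK}$ for the observations. For $\ell\ge2$, $T$ is the average over $s_1<\cdots<s_\ell$ of
$$(y_{s_1}^TP_{i_1}y_{s_2})(y_{s_2}^TP_{i_2}y_{s_3})\cdots(y_{s_\ell}^TP_{i_\ell}y_{s_1}).$$
Independence gives $\E T=t_w(\Sigma)$. This also holds for $\ell=1$.

For unit vectors $x,z\in\mathbb R^n$, the variable $x^TU_iz$ is a quadratic form in a standard Gaussian vector, with matrix $\up(xz^T)\otimes\Sigma_{ii}$. This matrix has trace zero, Frobenius norm at most $b\sqrt K$ and operator norm at most $b$. The norm $\lVert U_i\rVert$ is at most twice the maximum of $|x^TU_iz|$ over a $1/4$-net of the sphere, which can be chosen with at most $9^n$ points. Apply (B2) with $v=5n+u$ and take a union bound. Since $n\le K$, we get
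$$\Prob\big(\lVert U_i\rVert>C\sqrt{nK}(1+u)\big)\le2e^{-u},\qquad u\ge0.$$
Together with the bound for $\lVert\bm Y_i\rVert$ in (B2), this shows that
$$\xi=\max_{i\in w}\max\big\{\lVert\bm Y_i\rVert/\sqrt K,\ \lVert U_i\rVert/\sqrt{nK}\big\}$$
satisfies $\E\xi^{2L}\le C$. Choose $B$ so that $\Prob(\xi>B)\le1/4$.

The derivative of $U_i$ in a direction of unit Frobenius norm has Frobenius norm at most $2\xi\sqrt K$. The product of the other $\ell-1$ factors in the trace has Frobenius norm at most $\sqrt n(\xi\sqrt{nK})^{\ell-1}$. Since $\binom n\ell\ge(n/\ell)^\ell$,
\begin{equation}
\label{gradient}
\lVert\nabla T\rVert_F\le2\ell^{\ell+1}\xi^\ell(K/n)^{\ell/2}.
\end{equation}
For $\ell=1$ this is immediate. By (B1), $\operatorname{var}T\le C(K/n)^\ell$.

The map $A\mapsto[A]_x$ is the Frobenius projection onto a convex set, so it is $1$-Lipschitz. So is $\up$. Changing one factor at a time, the estimates leading to \eqref{gradient} show that $\hat t_w$ is globally Lipschitz with constant $2\ell^{\ell+1}B^\ell(K/n)^{\ell/2}$.

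By Chebyshev's inequality, each of the three events
$$\hat t_w=T,\qquad|T-t_w(\Sigma)|\le C(K/n)^{\ell/2},\qquad|\hat t_w-\E\hat t_w|\le C(K/n)^{\ell/2}$$
has probability at least $3/4$. They have a common point, which gives the bound on the bias.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{replacement}]
Let $\nu$ be the standard Gaussian law of the data matrix. For symmetric $\Delta$ with $\lVert\Delta\rVert<1$, let $f_\Delta\in L^2(\nu)$ be the density with respect to $\nu$ of $n$ observations from $\mathrm N(0,I+\Delta)$. A Gaussian integral gives
\begin{equation}
\label{inner}
\int f_{\Delta_1}f_{\Delta_2}\,d\nu=\det(I-\Delta_1\Delta_2)^{-n/2}.
\end{equation}
Take $\Delta=(A-I)\oplus0$, and put $\bar f=\E_Of_{O\Delta O^T}$, where $O$ is block diagonal with independent Haar orthogonal blocks. Define $\bar f'$ from $A'$ in the same way. By invariance, the Cauchy--Schwarz inequality and (B1),
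\begin{equation}
\label{cs}
|\E_{A\oplus I}F-\E_{A'\oplus I}F|=\Big|\int(F-\E_\nu F)(\bar f-\bar f')\,d\nu\Big|\le\lVert\bar f-\bar f'\rVert_{L^2(\nu)}.
\end{equation}
Both densities are even. Write $\bar f=\sum_{j\ge0}\bar f_j$ and $\bar f'=\sum_{j\ge0}\bar f_j'$, where the $j$th term is the Hermite component of degree $2j$.

We first show that $\bar f_j=\bar f_j'$ for $j<L$. It is enough that the two densities give the same integral to every polynomial of degree at most $2L-2$. By averaging over $O$, we may take the polynomial to be invariant. By (B5) it is then a polynomial of degree at most $L-1$ in the entries of the three matrices $\bm Y_i\bm Y_i^T$. For data with covariance $\Lambda$ and small symmetric matrices $T_1,T_2,T_3$,
\begin{align*}
\log\E\exp\Big(\sum_i\tr(T_i\bm Y_i\bm Y_i^T)\Big)&=-\frac12\log\det\Big(I-2\sum_iT_i\otimes P_i\Lambda\Big)\\
&=\sum_{j\ge1}\frac{2^{j-1}}j\sum_{w=(i_1,\ldots,i_j)}\tr(T_{i_1}\cdots T_{i_j})\,t_w(\Lambda).
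\end{align*}
So the joint moments of order less than $L$ of these entries depend only on the cycle traces of length less than $L$. These agree for $A\oplus I$ and $A'\oplus I$.

It remains to bound $\alpha_j=\lVert\bar f_j\rVert_{L^2(\nu)}^2$ for $j\ge L$. For $0\le z\le1$, the Ornstein--Uhlenbeck operator with correlation $\sqrt z$ maps $f_\Delta$ to $f_{z\Delta}$, and it multiplies the component of degree $2j$ by $z^j$. By \eqref{inner},
$$\sum_{j\ge0}\alpha_jz^j=\E_O\det(I-z\Delta O\Delta O^T)^{-n/2}.$$
Let $O_0$ be the $\kappa\times\kappa$ submatrix of $O$ on the coordinates of $A$. The matrix $\Delta O\Delta O^T$ has at most $\kappa$ non-zero eigenvalues, each of modulus at most $\vartheta^2\lVert O_0\rVert^2$. Write $(x)_j=x(x+1)\cdots(x+j-1)$. Comparing power series coefficients gives
\begin{equation}
\label{alpha}
\alpha_j\le\frac{(n\kappa/2)_j}{j!}\,\vartheta^{2j}\,\E\lVert O_0\rVert^{2j}.
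\end{equation}
Each entry of $O_0$ is either zero or a coordinate of a uniform unit vector in some dimension $N\ge h$. Its moment of order $2j$ is at most $(1/2)_j/(N/2)_j\le j!\,(2/h)^j$. Bounding the operator norm by the Frobenius norm and using Jensen's inequality, we obtain $\E\lVert O_0\rVert^{2j}\le j!\,(2\kappa^2/h)^j$. Hence
$$\alpha_j\le x_j^j,\qquad x_j=\kappa^2(n\kappa+2j)/h.$$
Let $j_0=h/(8\kappa^2)$. If $c$ is small, then $x_j\le1/2$ for $j\le j_0$. Also $x_j\le Cjn/h$ for $j\ge1$. Thus
$$\sum_{L\le j\le j_0}\alpha_j\le\sum_{j\ge L}2^{L-j}(Cjn/h)^L\le C(n/h)^L.$$
For $j>j_0$, use $\lVert O_0\rVert\le1$ in \eqref{alpha}. If $c$ is small enough, then
$$\sum_{j>j_0}\alpha_j\le\vartheta^{j_0}(1-\vartheta)^{-n\kappa/2}\le\vartheta^{j_0/2}\le Ch^{-L}.$$
The same bounds hold for $\bar f'$. Therefore $\lVert\bar f-\bar f'\rVert_{L^2(\nu)}^2\le C(n/h)^L$, and \eqref{cs} completes the proof.
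\end{proof}

\begin{proof}[Proof of Lemma~\ref{pair}]
By \eqref{critical}, there is a pair $\Sigma,\Sigma'$ with $\Sigma$ null, $\mu_{L-1}(\Sigma)=\mu_{L-1}(\Sigma')$ and $s(\Sigma')>\ep k$. We first reduce its third block. Let the columns of $Z$ be the first $2k$ coordinate vectors. Let $\Sigma_*$ be the compression of $\Sigma$ to the span of the columns of $\Sigma^jZ$, $-1\le j\le L-1$. It has dimension at most $2k(L+1)$ and spectrum in $[a,b]$. Moreover $\Sigma_*^jZ=\Sigma^jZ$ for $-1\le j\le L-1$. Regard $\Sigma_*$ as a triple whose third block is the orthogonal complement of the columns of $Z$ in this span. It has the same value of $s$ as $\Sigma$, and the same traces of the second kind in \eqref{basis} for $\ell=L-1$. Construct $\Sigma_*'$ from $\Sigma'$ in the same way.

Replace the pair by $\Sigma_*\oplus\Sigma_*'$ and $\Sigma_*'\oplus\Sigma_*$, where in each case the second summand is placed entirely in the third block. The values of $s$ and the traces of the second kind are unchanged. The two new matrices have the same size and spectrum, so by \eqref{basis} they have the same $\mu_{L-1}$. Their third block has size at most $4k(L+1)-2k$. This proves (i), and we call the new pair $\Sigma,\Sigma'$.

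For (ii), fix $i\in\{1,2\}$. For symmetric $X$ put
$$N(X)=\lVert P_iX(I-P_i)\rVert_F=2^{-1/2}\lVert XP_i-P_iX\rVert_F.$$
Writing the commutator in an eigenbasis of $X$ shows that $N(g(X))\le\lambda N(X)$ whenever $g$ is $\lambda$-Lipschitz on the spectrum of $X$. In particular $N(\Sigma)\le b^2N(\Sigma^{-1})$, and likewise for $\Sigma'$. Since $L\ge3$, we also have $N(\Sigma)=N(\Sigma')$.

Let $r=\lfloor(L-1)/2\rfloor$, and let $\lambda$ be the Lipschitz constant of $1/x-q_r=\sum_{j\ge r}(q_{j+1}-q_j)$ on $[a,b]$. Markov's inequality in (B4) and \eqref{L0} give
$$b^2\lambda\le2\,\frac ba\sum_{j\ge r}(j+1)^2\rho^j\le\frac1{5\sqrt J}.$$
Since $2r\le L-1$ and $\Sigma$ is null, $\lVert q_r(\Sigma')_{12}\rVert_F=\lVert q_r(\Sigma)_{12}\rVert_F\le\lambda N(\Sigma)$. Consequently
$$s(\Sigma')^{1/2}\le2\lambda N(\Sigma)\le\frac2{5\sqrt J}\min\{N(\Sigma^{-1}),N(\Sigma'^{-1})\}.$$
For $X=\Sigma^{-1}$ and for $X=\Sigma'^{-1}$, we conclude that
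$$\lVert X_{i3}\rVert_F^2=N(X)^2-\lVert X_{12}\rVert_F^2\ge(25J/4-1)\,s(\Sigma')\ge4Js(\Sigma').\qedhere$$
\end{proof}

\section*{Appendix B. Auxiliary results}

The following standard facts were used above. Here $c$ and $C$ are absolute constants.
\begin{itemize}
\item[(B1)] Let $X$ be Gaussian with covariance at most $bI$. For $F$ polynomial or Lipschitz, $\operatorname{var}F(X)\le b\,\E\lVert\nabla F(X)\rVert^2$. If $F$ is $\lambda$-Lipschitz, then $\Prob(|F(X)-\E F(X)|>x)\le2e^{-x^2/(2b\lambda^2)}$. See Boucheron et al.\ \cite{BLM}, Chapters 3 and 5.

\item[(B2)] For a standard Gaussian vector $g$ and a square matrix $M$,
$$\Prob\big(|g^TMg-\tr M|>C(\lVert M\rVert_F\sqrt v+\lVert M\rVert v)\big)\le2e^{-v},\qquad v\ge0.$$
A standard Gaussian $n\times K$ matrix has operator norm at most $C(\sqrt n+\sqrt K+x)$ with probability at least $1-2e^{-x^2}$. See Vershynin \cite{Vershynin}, Theorems 6.2.1 and 4.4.5.

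\item[(B3)] If $O$ is Haar distributed on $SO(N)$ and $F$ is $\lambda$-Lipschitz, then $\Prob(|F(O)-\E F(O)|>x)\le2e^{-cNx^2/\lambda^2}$. See \cite{Vershynin}, Theorem 5.2.7.

\item[(B4)] The error of best uniform approximation of $1/x$ on $[a,b]$ by polynomials of degree at most $r$ is $\delta_r$ (Chebyshev). By the alternation theorem, there are $r+2$ points $x_u\in[a,b]$, signs $\sigma_u$ and positive weights $w_u$ summing to one, such that $\sum_u\sigma_uw_ux_u^j=0$ for $0\le j\le r$ and $\sum_u\sigma_uw_u/x_u=\delta_r$. A polynomial $q$ of degree at most $j$ satisfies Markov's inequality $\max|q'|\le2j^2(b-a)^{-1}\max|q|$ on $[a,b]$. See Achieser \cite{Achieser} and Rivlin \cite{Rivlin}.

\item[(B5)] A polynomial of degree at most $2j$ in several vectors that is invariant under their simultaneous orthogonal transformation is a polynomial of degree at most $j$ in their inner products (Weyl \cite{Weyl}, Chapter II). For a product of orthogonal groups acting on separate sets of vectors, this applies factor by factor.
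\end{itemize}

\end{document}
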